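\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\wt}{\widetilde}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\avg}[1]{\langle#1\rangle}
\newcommand{\SW}{\mathtt{SW}}
\newcommand{\COMM}{\mathtt{Comm}}
\newcommand{\BI}{\mathtt{B.I.}}
\newcommand{\CORR}{\mathtt{Corr}}
\newcommand{\QU}{\mathtt{Quantum}}
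\newcommand{\PURE}{\mathtt{Pure}}

\title{Exactly Optimal Quantum Advice\\ on an Open Set of Games of Incomplete Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mediator who learns the players' types can reach at least the social welfare of any quantum correlated equilibrium. In some special games quantum advice ties with the best such mediator and beats all classical correlation. We ask whether a tie of this kind can survive all small changes of the payoffs and of the prior. In full coordination games it cannot, by a known theorem on extremal non-signalling correlations.

We show that with conflicting interests it can. Starting from any nonlocal two-player correlation obtained by mixing a quantum correlation with uniform noise, we construct an open set of two-player games whose optimal communication equilibrium is unique and is implemented exactly by a mixed entangled state. In the same games, advice that is classical, separable or \emph{pure}, of any finite dimension, reaches at most a fraction $1/R$ of the optimum. Here $R$ is arbitrary, and the size of the games does not depend on it.

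We also show that mixed states are needed in general. In every two-player game, an extreme belief-invariant equilibrium that can be approximated by equilibria with pure states is a Nash equilibrium. In almost every two-player game, pure states stay bounded away from the optimal welfare unless a Nash equilibrium attains it.
\end{abstract}

\section{Introduction}

Advice can lead selfish players to better equilibria. In a \emph{correlated equilibrium} \cite{Aum} the advice is a random variable drawn in advance. In a game of incomplete information a mediator can do more, by first asking the players for their types. This gives the \emph{communication equilibria} \cite{For}, and the best of them is the natural benchmark for any form of advice.

Entangled states offer a third possibility \cite{LaM,BL,Pap}. Auletta, Ferraioli, Rai, Scarpa and Winter \cite{AFRSW} arranged the resulting classes in a chain,
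\[
 \CORR(G)\subset\QU(G)\subset\BI(G)\subset\COMM(G),
\]
where $\BI(G)$ consists of the belief-invariant, or non-signalling, communication equilibria. They also exhibited a variant of the {\tt GHZ} game in which quantum advice beats classical correlation and attains the optimal social welfare over all of $\COMM(G)$. In that game the players lose nothing by keeping their types to themselves.

This example rests on a pseudo-telepathy game \cite{BBT}, and on exact coincidences between its payoffs. The payoffs of a game are seldom known exactly, so we ask the following question.
\begin{quote}
\emph{Is there an open set of games in which quantum advice is exactly as good as the best informed mediator, while classical correlation is not?}
\end{quote}
A strict advantage of quantum over classical advice is an inequality, and it is no surprise when it persists. Here an \emph{equality} has to persist, and there is a good reason to expect that it cannot. A generic linear function on a polytope is maximized only at a vertex, and Ramanathan, Tuziemski, Horodecki and Horodecki \cite{RTHH} proved that no nonlocal vertex of the non-signalling polytope is quantum. The answer is therefore negative within the class of full coordination games.

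\paragraph{Our contribution.}
We show that the answer is positive for two players with conflicting interests (Theorem~\ref{thm:main}). Every nonlocal two-player correlation that is a quantum correlation mixed with some uniform noise appears as part of the unique optimal communication equilibrium of a suitable game. In all nearby games the optimum is still unique and still quantum. It is implemented by the same measurements, and only the state has to be adjusted. The games are built for this purpose, and the neighbourhoods may be small.

The optimal states are mixed. In Bell tests pure states are never worse than mixed ones, but in our games every equilibrium with a pure or separable state loses a factor $R$ in welfare, where $R$ can be prescribed without changing the size of the game. Behind this is a general obstruction (Theorem~\ref{thm:pure}): in any two-player game, the only extreme points of $\BI(G)$ that equilibria with pure states can approximate are Nash equilibria. Hence, for two players, a positive answer to our question needs both conflicting interests and mixed states.

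Several earlier works are close to ours. Groisman et al.\ \cite{GMMP} obtained an unbounded ratio of quantum to classical welfare from games of growing size. Our ratio is unbounded at fixed size and fixed dimension, so the upper bounds known for nonlocal games \cite{PV} have no analogue for exact equilibria, a question raised in \cite{AFRSW}. Deckelbaum \cite{Dec} found one correlated equilibrium of a $2\times2$ game that no pure state implements. Theorem~\ref{thm:pure} extends this to all extreme equilibria that are not Nash, to incomplete information, and to approximate implementation. Abbott, Mhalla and Pocreau \cite{AMP} separated quantum advice from classical access to quantum devices, and noted that it is not clear whether pure states suffice. Wang, Scarpa and Winter \cite{WSW} showed that separable states can beat classical correlation. Their games contain a guessing contest in which the loser pays more than the winner gains, and we use a device of the same kind to make signalling wasteful. Extreme correlated equilibria of generic classical games are studied in \cite{RSY}. To our knowledge, the question above has not been considered before.

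\paragraph{Organization of the paper.}
Section~\ref{sec:prel} fixes the notation. Section~\ref{sec:no} treats full coordination games and pure states. Section~\ref{sec:main} contains the construction, and Section~\ref{sec:concl} lists some open problems.

\section{Preliminaries}\label{sec:prel}

We recall the definitions of \cite{AFRSW} for two players. The opponent of player $i\in\{1,2\}$ is denoted $-i$.

\subsection{Games and mediators}

A game $G$ has finite type sets $T_i$, finite action sets $A_i$, a prior $P$ and payoff functions $v_i$. All our notions depend only on the \emph{weighted payoffs} $u_i(t,a)=P(t)v_i(t,a)$, and we work with these throughout. ``Almost every game'' refers to Lebesgue measure on the weighted payoffs, for fixed type and action sets. An open set of weighted payoffs corresponds to an open set of priors and payoff functions.

A \emph{correlation} is a conditional distribution $Q(a\mid t)$. A real array $Q(a\mid t)$ is \emph{non-signalling} if the marginal of each player does not depend on the type of the other. A correlation is \emph{local} if it is a mixture of pairs of deterministic strategies. The \emph{social welfare} is
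\[
 \SW(Q)=\sum_{t,a}\bigl(u_1(t,a)+u_2(t,a)\bigr)Q(a\mid t).
\]
Type $t_i$ can deviate by reporting a type $r$ and applying a map $\chi$ to the recommended action. The \emph{gain} of this deviation is the linear form
\begin{equation}\label{eq:gain}
 \sum_{t_{-i},a}Q(a\mid r,t_{-i})\,u_i\bigl(t,\chi(a_i),a_{-i}\bigr)-\sum_{t_{-i},a}Q(a\mid t)\,u_i(t,a).
\end{equation}
The polytope $\COMM(G)$ consists of the correlations with no positive gain, and $\BI(G)$ consists of its non-signalling elements. An element of $\COMM(G)$ that is the product of its marginals is a Nash equilibrium.

\subsection{Quantum advice}

As in \cite{AFRSW}, all Hilbert spaces are finite dimensional. An \emph{effect} is an operator $O$ with $0\le O\le\one$. A \emph{quantum solution} is a state $\omega$ on $\cH_1\otimes\cH_2$ together with a POVM $M^{t_i}$ on $\cH_i$ for each type. We write $\omega(B)=\Tr\omega B$. The \emph{outcome} of the solution is $Q(a\mid t)=\omega(M^{t_1}_{a_1}\otimes M^{t_2}_{a_2})$.

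When we discuss player $i$, the product $O\otimes w$ has $O$ acting on $\cH_i$ and $w$ on $\cH_{-i}$. We define the \emph{steering map} $\sigma_i$ and the \emph{payoff operators} $V^{t_i}_{a_i}$ by
\[
 \Tr O\sigma_i(w)=\omega(O\otimes w),\qquad
 V^{t_i}_{a_i}=\sum_{t_{-i},a_{-i}}u_i(t,a)\,M^{t_{-i}}_{a_{-i}}.
\]
If type $t_i$ measures a POVM $(O_b)$, its payoff is $\sum_b\Tr O_b\,\sigma_i(V^{t_i}_b)$.

\begin{definition}
A quantum solution is a \emph{$\delta$-equilibrium} if no type can increase its payoff by more than $\delta$ by changing its POVM. For $\delta=0$ it is a \emph{quantum correlated equilibrium}. The outcomes of the latter form the set $\QU(G)$.
\end{definition}

The deviation in \eqref{eq:gain} amounts to measuring $O_b=\sum_{b':\chi(b')=b}M^r_{b'}$, which shows that $\QU(G)\subset\BI(G)$. Every correlated equilibrium is a quantum correlated equilibrium with a diagonal, hence separable, state \cite{AFRSW}.

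For an effect $O$ and an operator $D\ge0$ we will use the bound
\begin{equation}\label{eq:cs}
 \|OD\|_1\le\|OD^{1/2}\|_2\,\|D^{1/2}\|_2\le\sqrt{\Tr OD\cdot\Tr D}.
\end{equation}

\begin{remark}\label{rem:pad}
In our construction the available actions depend on the type. To return to a common action set, let each unavailable action act as a fixed available one, at a cost of $1$ to the player who takes it. In all nearby games such an action is strictly dominated, so it is never played in equilibrium and is not needed as a deviation. Those games therefore have the same equilibrium outcomes, from the same states, as their restrictions to the available actions.
\end{remark}

\section{Situations in which quantum advice is not optimal}\label{sec:no}

In this section we compare quantum advice with the best belief-invariant equilibrium. Advice that falls short of it also falls short of the best communication equilibrium.

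\subsection{Full coordination games}

Theorem~1 of \cite{RTHH} states that a vertex of the non-signalling polytope which lies in the closure of the quantum correlations is local, and hence deterministic. It has the following direct consequence.

\begin{fact}\label{fact:coord}
In almost every game with $u_1=u_2$, if the supremum of $\SW$ over $\QU(G)$ equals its maximum over $\BI(G)$, then a pure Nash equilibrium attains this maximum.
\end{fact}
\begin{proof}
For almost every payoff function, $\SW$ is maximized over the non-signalling polytope at a single vertex. This vertex is in $\BI(G)$, because a deviation produces another non-signalling correlation. If quantum outcomes approach its welfare, they converge to it, and so it is deterministic.
\end{proof}

\subsection{Pure states}

With conflicting interests, $\BI(G)$ has further vertices, at which incentive constraints are tight. We show that pure states reach none of them, apart from Nash equilibria.

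\begin{definition}
$\PURE(G)$ is the set of limits of outcomes of $\delta_k$-equilibria with pure states, where $\delta_k\to0$ and the dimensions are arbitrary.
\end{definition}

Clearly $\PURE(G)\subset\BI(G)$. The idea is that a perturbation of the state which a player can produce locally respects, to first order, the indifferences of that player. A pure state has perturbations that \emph{both} players can produce. The next lemma finds one with bounds that do not depend on the dimension, by the standard technique of averaging along the modular flow.

\begin{lemma}\label{lem:phi}
There is an absolute constant $C_0$ with the following property. Let $\psi\in\cH_1\otimes\cH_2$ be a unit vector, let $M$ and $N$ be effects on $\cH_1$ and $\cH_2$, and let $\gamma=\avg{M\otimes N}-\avg{M\otimes\one}\avg{\one\otimes N}$ be their covariance in $\psi$. Then there are operators $Z_1,Z_2$ of norm at most $C_0$ and a vector $\phi$ such that
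\[
 \phi=(Z_1\otimes\one)\psi=(\one\otimes Z_2)\psi,\qquad
 \avg{\phi|\psi}=0,\qquad \bra{\phi}M\otimes\one\ket{\psi}\ge\gamma^2 .
\]
\end{lemma}
\begin{proof}
Let $\psi=\sum_m\sqrt{p_m}\ket m\ket m$ be a Schmidt decomposition with all $p_m>0$. Let $H$ be the compression of $M-\avg{M\otimes\one}\one$ to the span of the Schmidt vectors, so that $\|H\|\le1$. Put $y_{mn}=\frac14\log(p_m/p_n)$ and $f(y)=1/(\cosh y\,\cosh 2y)$, and define
\[
 \phi=\sum_{m,n}H_{mn}(p_mp_n)^{1/4}f(y_{mn})\ket m\ket n,\qquad
 (Z_1)_{mn}=H_{mn}\,e^{y_{mn}}f(y_{mn}).
\]
Let $Z_2$ be the entrywise conjugate of $Z_1$. Comparing coefficients gives the two expressions for $\phi$.

Since $e^yf(y)$ is a Schwartz function, it equals $\int g(s)e^{isy}ds$ for an integrable $g$. With $p=\operatorname{diag}(p_m)$ we get $Z_1=\int g(s)\,p^{is/4}Hp^{-is/4}ds$. Hence $\|Z_2\|=\|Z_1\|\le\int|g|=:C_0$.

Next, $\avg{\phi|\psi}=\sum_mp_mH_{mm}=0$. Using this, and symmetrizing in $m$ and $n$,
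\[
 \bra\phi M\otimes\one\ket\psi=\sum_{m,n}|H_{mn}|^2\sqrt{p_mp_n}\,e^{-y_{mn}}f(y_{mn})
 =\sum_{m,n}|H_{mn}|^2\frac{2p_mp_n}{p_m+p_n}.
\]
Finally, $\gamma=\sum_{m,n}\sqrt{p_mp_n}H_{mn}N_{mn}$. By the Cauchy--Schwarz inequality, $\gamma^2$ is at most the last displayed sum times $\sum_{m,n}|N_{mn}|^2\frac{p_m+p_n}{2}$, and this factor is at most $1$.
\end{proof}

\begin{theorem}\label{thm:pure}
Let $G$ be a two-player game, and suppose that $Q\in\PURE(G)$ is not the product of its marginals. Then $Q$ is the midpoint of two elements of $\BI(G)$ that have different marginals for player~1. In particular, every extreme point of $\BI(G)$ that lies in $\PURE(G)$ is a Nash equilibrium.
\end{theorem}
\begin{proof}
Let $Q_k\to Q$ be outcomes of $\delta_k$-equilibria with pure states $\psi_k$. We omit the index $k$ from operators. Choose $t^*,a^*$ such that $\gamma:=Q(a^*\mid t^*)-Q(a_1^*\mid t_1^*)Q(a_2^*\mid t_2^*)\ne0$. Apply Lemma~\ref{lem:phi} to $\psi_k$ and the effects $M^{t_1^*}_{a_1^*}$, $M^{t_2^*}_{a_2^*}$, and set
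\[
 \Delta_k(a\mid t)=\re\bra{\phi_k}M^{t_1}_{a_1}\otimes M^{t_2}_{a_2}\ket{\psi_k}.
\]
This array is non-signalling, it sums to zero for each $t$, and $|\Delta_k(a\mid t)|\le C_0\sqrt{Q_k(a\mid t)}$. Passing to a subsequence, we get a limit $\Delta$ that vanishes wherever $Q$ does. Its marginal satisfies $\Delta(a_1^*\mid t_1^*)\ge\gamma^2$.

We claim that every gain which vanishes at $Q$ vanishes at $\Delta$. Let it belong to a deviation of type $t_i$, with associated POVM $(O_b)$. Write $M_b=M^{t_i}_b$ and $X_b=\sigma_i(V^{t_i}_b)$. By semidefinite duality \cite[Section 3.1]{Wat}, the best payoff of this type equals $\Tr Y$ for some $Y$ with $D_b:=Y-X_b\ge0$ for all $b$. The traces $\Tr D_b$ are bounded in terms of $G$ alone. The sums $\sum_b\Tr M_bD_b$ and $\sum_b\Tr O_bD_b$ are the amounts by which the two POVMs miss the best payoff. The first is at most $\delta_k$, and their difference is the gain at $Q_k$, so both tend to zero. By \eqref{eq:cs}, $\|M_bD_b\|_1$ and $\|O_bD_b\|_1$ tend to zero. Writing $\phi_k$ in terms of $Z_i$, the gain at $\Delta_k$ equals
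\[
 \re\Tr Z_i^\dagger\sum_b(O_b-M_b)X_b=\re\Tr Z_i^\dagger\sum_b(M_b-O_b)D_b\longrightarrow0 .
\]
This proves the claim. Thus $\Delta$ preserves every constraint of $\BI(G)$ that is tight at $Q$, and $Q\pm\eps\Delta\in\BI(G)$ for small $\eps>0$.
\end{proof}

When each player has one type, $\BI(G)$ is the correlated equilibrium polytope of a bimatrix game. The example of \cite{Dec} is an extreme point of such a polytope that is not a Nash equilibrium.

\begin{corollary}\label{cor:pure}
In almost every two-player game, either a Nash equilibrium maximizes $\SW$ over $\BI(G)$, or there is a $\delta>0$ such that every $\delta$-equilibrium with a pure state misses this maximum by at least $\delta$.
\end{corollary}
\begin{proof}
Adding a function $h(t_1,a_1)$ to $u_2$ does not change $\BI(G)$, and adds $|T_2|\sum h(t_1,a_1)Q(a_1\mid t_1)$ to the welfare. The optimal welfare is convex in $h$, hence differentiable almost everywhere. Where it is differentiable, all maximizers have the same marginal for player~1. The games in which two maximizers differ in this marginal form a semialgebraic set, which is therefore null by Fubini's theorem.

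Take a game outside this set. If there is no $\delta$ as stated, some $Q\in\PURE(G)$ is a maximizer. If $Q$ were not a product, the two equilibria of Theorem~\ref{thm:pure} would be maximizers with different marginals. So $Q$ is a Nash equilibrium.
\end{proof}

\section{Optimal quantum advice on an open set of games}\label{sec:main}

We now state the main result.

\begin{theorem}\label{thm:main}
Let $Q_*=(1-\eta)Q_{\rm q}+\eta\,Q_{\rm unif}$ be a nonlocal two-player correlation, where $0<\eta<1$, $Q_{\rm q}$ is a quantum correlation, and $Q_{\rm unif}$ has independent uniform outputs. There are finite type and action sets, containing the inputs and outputs of $Q_*$, with the following property. For every $R>1$ there is a game $G$ on these sets, with uniform prior and positive payoffs, such that every game $\wt G$ in an open neighbourhood of $G$ satisfies:
\begin{enumerate}
\item[(a)] $\SW$ has a unique maximizer $\wt Q$ over $\COMM(\wt G)$. For $\wt G=G$ it restricts to $Q_*$.
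\item[(b)] $\wt Q\in\QU(\wt G)$. The Hilbert spaces and the measurements depend on neither $\wt G$ nor $R$.
\item[(c)] Every quantum correlated equilibrium of $\wt G$ with a pure or separable state, and in particular every correlated equilibrium, has social welfare less than $\SW(\wt Q)/R$.
\end{enumerate}
\end{theorem}

We first embed $Q_*$ in the outcome $Q$ of a state of full rank, and find a square system of linear equations that determines $Q$. Its homogeneous equations become indifferences of additional types, called guards. Because the system is square, it stays solvable when the game is perturbed, and because the state has full rank, it can follow the solution. Further types make signalling wasteful, and deny most of the welfare to advice that cannot reproduce $Q$.

\subsection{The advice}

Let $X_i$ and $B_i$ be the input and output sets of $Q_*$. We call the elements of $X_i$ \emph{main types}, and we fix an output $b_0$ for each player. By Naimark dilation, $Q_{\rm q}$ comes from a state $\rho$ on $\CC^d\otimes\CC^d$ and projective measurements $(\bar M^x_b)$. Let $\cF_i$ be the set of functions from $X_i$ to $B_i$. The \emph{labels} of player~1 form the set $\Lambda_1=\{1,\dots,\nu\}$. Those of player~2 form the set $\Lambda_2$ of two-element subsets of $\Lambda_1$. We put
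\[
 \cH_i=\CC^d\oplus\CC^{\cF_i}\oplus\CC^{\Lambda_i}.
\]
The \emph{blocks} of $\cH_i$ are the quantum block $\CC^d$ and the coordinate lines of the other two summands. The first two summands form the \emph{inner part}, with projector $I_i$. Let $\Pi_\ell$ project on the line of the label $\ell$, let $\cL_i$ be the real span of $\{\Pi_\ell:\ell\in\Lambda_i\}$, and let $\cA_i$ be the real space of block-diagonal Hermitian operators. We fix $\nu\ge3$ so large that $|\Lambda_2|\ge\dim\cA_1$ and $|\Lambda_1|>d^2+|\cF_2|$.

The state is the following element of $\cA_1\otimes\cA_2$:
\begin{equation}\label{eq:state}
 \omega=(1-\eta)\rho+\eta\mu+\Gamma+\eps\Bigl(I_1\otimes I_2+\sum_{j\in\Lambda_2}\sum_{z\in j}\Pi_z\otimes\Pi_j\Bigr)+\eps^2\,\Xi .
\end{equation}
Here $\mu$ is the maximally mixed state on $\CC^{\cF_1}\otimes\CC^{\cF_2}$, and $\Gamma$ is a diagonal operator on that space, chosen below. The number $\eps>0$ is small, and $\one<\Xi<2\cdot\one$ is chosen so that:
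\begin{itemize}
\item[(G1)] $\sigma_1(\cL_2)=\cA_1$;
\item[(G2)] for each $j\in\Lambda_2$, the inner part and the $j$-entry of $\sigma_2(w)\in\cA_2$ can be prescribed arbitrarily with $w\in\cL_1$.
\end{itemize}
These conditions do not involve $\Gamma$. For either $i$, the operators $\sigma_i(\Pi_\ell)$ with $\ell\in\Lambda_{-i}$ range independently over $\cA_i$ as $\Xi$ ranges over $\cA_1\otimes\cA_2$. By the choice of $\nu$, the conditions thus fail only on a proper algebraic set of operators $\Xi$.

\paragraph{The measurements.}
For $x\in X_i$ and $b\in B_i$, choose $e^x_b\in\cL_{-i}$ such that the inner part of $\sigma_i(e^x_b)$ is
\begin{equation}\label{eq:inner}
 \bar M^x_b\oplus\sum_{s\in\cF_i:\,s(x)=b}\ket s\bra s .
\end{equation}
We also require that, at each label $\ell\in\Lambda_i$, the entries of $\sigma_i(e^x_b)$ are different for different $b$. This is possible because, by (G1) and (G2), each coincidence excludes only a proper affine subspace of the choices. Let $M^x_b$ be the operator \eqref{eq:inner} plus the projectors $\Pi_\ell$ of the labels at which $b$ has the largest entry.

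Each player also gets a \emph{reference type}, with actions $\Lambda_i\cup\{\bot\}$ and measurement operators $\Pi_\ell$ and $I_i$. Main and reference types are called \emph{core types}. A \emph{core pair} $c$ is a core type together with one of its actions, and $M_c$ is its measurement operator.

The last two terms of \eqref{eq:state} contribute a non-signalling array of size $O(\eps)$ to the statistics of the main types. Pairs of deterministic strategies span the non-signalling arrays, so we can choose $\Gamma=O(\eps)$ to cancel this contribution. For small $\eps$ we have $\eta\mu+\Gamma\ge0$. Then $\omega$ is a positive definite state, and its outcome $Q$ on the core types restricts to $Q_*$.

Let $E_i\subset\cA_i$ be the span of the operators $M_c$ of player $i$. It is spanned by $\one$, the $M^x_b$ with $b\ne b_0$, and the $\Pi_\ell$. These are linearly independent even after deleting the quantum block, as one sees by restricting first to $\CC^{\cF_i}$ and then to $\CC^{\Lambda_i}$. This has two consequences.
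\begin{itemize}
\item[(E1)] $\cA_i=E_i\oplus E_i'$ for a subspace $E_i'$ containing all Hermitian operators on the quantum block.
\item[(E2)] The only linear relations among the $M_c$ are those that come from normalization. So non-signalling arrays on the core types are the same as linear functionals on $E_1\otimes E_2$. Also, each $w\in E_i$ defines an operator in any other quantum solution with these types, by substituting its measurements for the $M_c$.
\end{itemize}

\subsection{Equations that determine the outcome}

We say that $w\in E_{-i}$ \emph{exposes} the label $\ell\in\Lambda_i$ if $\sigma_i(w)$ vanishes on the line of $\ell$ and is negative definite on every other block.

\begin{lemma}\label{lem:expose}
For small $\eps$, every label is exposed by some operator.
\end{lemma}
\begin{proof}
Put $h_z=\sum_{j\ni z}\Pi_j$ for $z\in\Lambda_1$, and $h_j=\sum_{z\in j}\Pi_z$ for $j\in\Lambda_2$. By \eqref{eq:state}, the ratio of $\sigma_i(h_\ell)$ to $\sigma_i(\one)$ on the line of $\ell$ is some $\alpha=1-O(\eps)$. On any other label it is at most $\frac12+O(\eps)$. On the inner part, $\sigma_i(h_\ell)=O(\eps^2)$ while $\sigma_i(\one)\ge\eps I_i$. So $h_\ell-\alpha\one$ exposes $\ell$.
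\end{proof}

We now fix $\eps$. The operators that expose $\ell$ form a nonempty open subset of the hyperplane $\{w\in E_{-i}:\omega(\Pi_\ell\otimes w)=0\}$, so they span it. Fix $z_0\in\Lambda_1$, and call $z_0$ and all elements of $\Lambda_2$ the \emph{pinned} labels. We choose the following sets.
\begin{itemize}
\item $W_0$ is a basis of a complement of $\cL_2$ in $E_2$, with $\sigma_1(w)=0$ for all $w\in W_0$. It exists by (G1).
\item $W_{z_0}$ consists of operators exposing $z_0$, and completes $W_0$ to a basis of the hyperplane of $z_0$.
\item $W_j$, for $j\in\Lambda_2$, consists of operators exposing $j$, and is a basis of the hyperplane of $j$.
\end{itemize}
The \emph{pins} are the following linear forms in a functional $Q'$ on $E_1\otimes E_2$:
\begin{equation}\label{eq:pins}
\begin{aligned}
 &Q'(M_c\otimes w) &&\text{for $w\in W_0$ and $c$ a core pair of player 1},\\
 &Q'(\Pi_\ell\otimes w) &&\text{for $\ell$ pinned and $w\in W_\ell$}.
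\end{aligned}
\end{equation}
We denote them by $\pi_k(Q')$. They all vanish at $Q$. From now on, the constants in $O(\cdot)$ depend only on the objects chosen so far and on the two choices made at the start of Section~\ref{sec:game}.

\begin{lemma}\label{lem:rigid}
Every functional $Q'$ on $E_1\otimes E_2$ satisfies
\[
 \|Q'-Q'(\one\otimes\one)\,Q\|=O\Bigl(\sum_k|\pi_k(Q')|\Bigr).
\]
If the operators $w$ in \eqref{eq:pins} are replaced by sufficiently close operators $\wt w$ in the same spaces $E_i$, there is a unique $\wt Q$ with $\wt Q(\one\otimes\one)=1$ at which all the new pins vanish. It depends continuously on the $\wt w$.
\end{lemma}
\begin{proof}
Suppose that all pins vanish at $Q'$. For $j\in\Lambda_2$, the restriction of $Q'$ to $E_1\otimes\Pi_j$ vanishes on $W_j$, so it is $\lambda_j$ times that of $Q$. Similarly, its restriction to $\Pi_{z_0}\otimes E_2$ is $\lambda$ times that of $Q$. Since $Q(\Pi_{z_0}\otimes\Pi_j)>0$, all $\lambda_j$ equal $\lambda$. So $Q'-\lambda Q$ vanishes on $E_1\otimes\cL_2$ and on $E_1\otimes W_0$, and hence everywhere. In finite dimension this gives the stated bound.

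In the first line of \eqref{eq:pins} it is enough to let $M_c$ run over a basis of $E_1$. With $d_i=\dim E_i$ and $J=|\Lambda_2|$, the pins and the normalization then give
\[
 d_1(d_2-J)+(J-1)+J(d_1-1)+1=d_1d_2
\]
equations in $d_1d_2$ unknowns. We have just shown that this square system is nonsingular, and it remains so under small perturbations.
\end{proof}

\subsection{The game}\label{sec:game}

Fix a linear way of writing each $w\in E_{-i}$ as $\sum_cw(c)M_c$. To \emph{pay $w$} to player $i$ means to add $w(c)$ to $u_i$ whenever the opponent's type and action form the core pair $c$. Let $f_0$ be the sum of the elements of $W_0$, and for a pinned label $\ell$ let $f_\ell$ be the sum of the elements of $W_\ell$. For every other label fix any $f_\ell$ that exposes it. Thus $f_\ell$ exposes $\ell$ for all labels.

The game has parameters $\kappa\in(0,1)$ and $K,\beta>0$. Besides the core types there are two kinds of \emph{auxiliary types}.
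\begin{itemize}
\item A \emph{guard} $g$ of player $i$ has the actions \emph{stay} and \emph{quit}, and an operator $w_g\in E_{-i}$. Player~1 has a guard for each $w\in W_0\cup W_{z_0}$, and one for $-w-\kappa\one$ for each $w\in W_0$. Player~2 has a guard for each $j\in\Lambda_2$ and $w\in W_j$. Each player has one more guard, the \emph{sentinel}, with $w_g=-\kappa\one$.
\item For each core pair $c$ of the opponent, a player has two \emph{observers} $c^+$ and $c^-$. An observer has a single action.
\end{itemize}
Let $n_i$ be the number of auxiliary types of player $i$. The prior is uniform, and the weighted payoffs are the sum of the following terms.
\begin{enumerate}
\item[(P1)] A main type $x$ that plays $b$ is paid $\kappa e^x_b$.
\item[(P2)] A reference type is paid $f_\ell+\kappa\one$ for playing a pinned label $\ell$, $\kappa(f_\ell+\kappa\one)$ for any other label $\ell$, and $0$ for $\bot$. The reference type of player~1 is also paid $f_0$, whatever it plays.
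\item[(P3)] A guard $g$ of player $i$ that quits is paid $w_g+2n_{-i}\one$, and gets $-2$ against every auxiliary type. A sentinel that quits gets an extra $1$ against every guard that quits.
\item[(P4)] An observer $c^\pm$ gets $\pm1$ if the opponent's type and action are $c$. In this event the opponent gets $\mp(K+1)$.
\item[(P5)] A core type loses $K$ against a guard that quits. A reference type that plays a label loses a further $1/\kappa$ against a sentinel that quits. A reference type gets $\beta$ against a sentinel that stays.
\item[(P6)] Both players always get a constant, independent of $\beta$, which makes all weighted payoffs at least $2$.
\end{enumerate}
Call this game $G$. We extend our quantum solution, and its outcome $Q$, by letting all guards stay. For a core type, the terms (P4) cancel in the payoff operators, and (P5) and (P6) add a multiple of $\one$ that does not depend on the action. For a guard, $V^g_{\rm quit}-V^g_{\rm stay}=w_g$.

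\subsection{The equilibrium survives perturbations}

Let $\wt G$ be close to $G$, and let $\wt V$ denote its payoff operators for the same measurements. The payoff operators of player $i$ still lie in $E_{-i}$, since the measurement operators of auxiliary types are $0$ and $\one$. For the guard $g$ of an operator $w$ in \eqref{eq:pins}, put $\wt w=\wt V^g_{\rm quit}-\wt V^g_{\rm stay}$. Let $\wt Q$ be given by Lemma~\ref{lem:rigid}, again extended by letting all guards stay.

\begin{lemma}\label{lem:persist}
If $\kappa$ is small enough, then for all $K,\beta$ and all $\wt G$ close enough to $G$, there is a state $\wt\omega$ which, with the measurements above, is a quantum correlated equilibrium of $\wt G$ with outcome $\wt Q$.
\end{lemma}
\begin{proof}
Consider the operators $V^x_b-V^x_{b_0}$ for $x\in X_i$ and $b\ne b_0$. Their images under $\sigma_i$ are linearly independent, as \eqref{eq:inner} shows on $\CC^{\cF_i}$. Since $\sigma_1$ annihilates $W_0$, those of player~1 remain independent together with $W_0$. Hence there are linear maps $\Theta_i$ of $E_{-i}$, tending to the identity as $\wt G\to G$, such that
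\[
 \Theta_i(\wt V^x_b-\wt V^x_{b_0})=V^x_b-V^x_{b_0},\qquad \Theta_1\wt w=w\quad(w\in W_0).
\]
Using (E1), we define a functional $\wt\omega$ on $\cA_1\otimes\cA_2$ on each of four summands. It equals $\wt Q$ on $E_1\otimes E_2$ and $\omega$ on $E_1'\otimes E_2'$, and for $i=1,2$ it satisfies
\begin{equation}\label{eq:newstate}
 \wt\omega(O\otimes w)=\omega(O\otimes\Theta_iw)\qquad(O\in E_i',\ w\in E_{-i}).
\end{equation}
We identify $\wt\omega$ with an element of $\cA_1\otimes\cA_2$. It has trace one and tends to $\omega$, which is positive definite. So it is a state for $\wt G$ near $G$, and its outcome is $\wt Q$. Its steering maps $\wt\sigma_i$ have block-diagonal values, so we can check optimality block by block.

\emph{Main types.} By \eqref{eq:newstate}, the quantum block of $\wt\sigma_i(\wt V^x_b-\wt V^x_{b_0})$ is $\kappa(\bar M^x_b-\bar M^x_{b_0})$. On this block a POVM $(O_b)$ therefore earns a constant plus $\kappa\sum_b\Tr O_b\bar M^x_b\le\kappa d$, and $\bar M^x$ attains the bound. On each line the prescribed action is strictly best in $G$, and it remains so.

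\emph{Reference types.} For small $\kappa$, the operator $\sigma_i(f_\ell+\kappa\one)$ is positive on the line of $\ell$ and negative definite elsewhere. So on every block the prescribed action is strictly best in $G$, and it remains so.

\emph{Guards.} We need $\wt\sigma_i(\wt V^g_{\rm quit}-\wt V^g_{\rm stay})\le0$. For $w\in W_0$, the operator $\wt\sigma_1(\wt w)$ is orthogonal to $E_1$ because the new pins vanish, and to $E_1'$ by \eqref{eq:newstate}. So it is zero. For $w\in W_\ell$, the $\ell$-entry of $\wt\sigma_i(\wt w)$ is a new pin and vanishes, and the other blocks remain negative definite. For the other guards $\sigma_i(w_g)=-\kappa\sigma_i(\one)$ is negative definite, and this persists.

Observers have no choice to make.
\end{proof}

\subsection{No mediator does better}

\begin{lemma}\label{lem:opt}
If $\kappa$ is small enough and $K$ is large enough, then for all $\beta$ and all $\wt G$ close enough to $G$, the correlation $\wt Q$ is the unique maximizer of $\SW$ over $\COMM(\wt G)$.
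\end{lemma}
\begin{proof}
We use only three families of the constraints that define $\COMM(\wt G)$.
\begin{enumerate}
\item[(C1)] The entries in which some guard quits are non-negative.
\item[(C2)] No observer gains from a false report.
\item[(C3)] Write each pin as $Q'(M_c\otimes w)$ with $c=(r,b)$. The guard of $w$ does not gain by reporting $r$ and quitting exactly when $b$ is recommended.
\end{enumerate}
These are homogeneous linear inequalities that depend continuously on the game. They are all tight at $\wt Q$. For (C2) this is because $\wt Q$ is non-signalling, and for (C3) because the gain is $\wt Q(M_c\otimes\wt w)$.

It is enough to prove the following claim about $G$ itself: \emph{if an array $\Delta\ne0$ sums to zero for each $t$ and satisfies (C1)--(C3), then $\SW(\Delta)<0$.} Indeed, suppose that games $\wt G\to G$ had communication equilibria $Q'\ne\wt Q$ at least as good as $\wt Q$. A limit point of $(Q'-\wt Q)/\|Q'-\wt Q\|$ would contradict the claim.

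For a core pair $c$, write $\Delta(c\mid t)$ for its marginal when the other player has type $t$. We measure signalling and quitting by three non-negative numbers:
\begin{itemize}
\item $s$ is the maximum of $\Delta(c\mid t)-\Delta(c\mid t')$ over all core pairs $c$ of both players and all $t,t'$;
\item $m$ is the sum of the entries in which a guard quits against a core type;
\item $m'$ is the sum of the entries in which both types are auxiliary and some guard quits.
\end{itemize}
The restriction of $\Delta$ to the core types is within $O(s)$ of a non-signalling array $\bar\Delta$ with $\bar\Delta(\one\otimes\one)=0$. If $\bar\Delta,s,m,m'$ all vanish, then $\Delta=0$. In fact, the entries with a quitting guard are then zero, and each remaining entry with an auxiliary type is either a marginal of a core pair or the sum of all entries for its type profile.

We bound the contributions to $\SW(\Delta)$ in turn. By (C2),
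$\Delta(c\mid c^+)\ge\Delta(c\mid t)\ge\Delta(c\mid c^-)$ for all $t$. So (P4) contributes
\[
 -K\sum_c\bigl(\Delta(c\mid c^+)-\Delta(c\mid c^-)\bigr)\le-Ks .
\]
By (C1), the terms (P3) contribute at most $O(m)-m'$. The terms (P5) contribute at most $-Km$, where we use that the entries in which a sentinel stays sum to minus those in which it quits. The constant (P6) contributes nothing.

In (C3), the payoff of the deviation at $\Delta$ is
\[
 \bar\Delta\bigl(M_c\otimes(w+2n_{-i}\one)\bigr)-2n_{-i}\,\bar\Delta(M_c\otimes\one)+O(s)=\bar\Delta(M_c\otimes w)+O(s),
\]
while the payoff of obeying is at most $O(m)$. Hence $\pi_k(\bar\Delta)\le O(s+m)$ for every pin, which we write as $\pi_k(\bar\Delta)\le-|\pi_k(\bar\Delta)|+O(s+m)$. The terms (P1) and (P2) contribute
\[
 \bar\Delta(\one\otimes f_0)+\sum_{\ell\text{ pinned}}\bar\Delta(\Pi_\ell\otimes f_\ell)+O(\kappa\|\bar\Delta\|)+O(s).
\]
Since $\one$ is a positive multiple of $\sum_cM_c$, the first two terms are a combination of all the pins with fixed positive coefficients. By Lemma~\ref{lem:rigid}, they add up to at most $-C_1\|\bar\Delta\|+O(s+m)$ for a constant $C_1>0$. Altogether,
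\[
 \SW(\Delta)\le-\bigl(C_1-O(\kappa)\bigr)\|\bar\Delta\|-\bigl(K-O(1)\bigr)(s+m)-m' .
\]
No constant here depends on $\kappa$, $K$ or $\beta$, so the claim follows.
\end{proof}

\subsection{Pure and separable states lose most of the welfare}

A sentinel stays only if it is nearly sure that all guards of the opponent stay, including the other sentinel. This allows a contagion argument in the spirit of \cite{Rub}. The guards may use incompatible measurements, so we filter the state instead of conditioning on an event.

\begin{lemma}\label{lem:sound}
For every $\theta>0$, the following holds for all small enough $\kappa$ and all $K,\beta$. In every $\kappa$-equilibrium of $G$ with a pure or separable state, each sentinel stays with probability less than $\theta$.
\end{lemma}
\begin{proof}
We first introduce a game $G^\circ$ that does not depend on the parameters. It has the core types and the guards of the operators $w$ in \eqref{eq:pins}. Such a guard is paid $w$ for quitting, and all other payoffs are zero. Since $\sigma_i(w)\le0$, we have $Q\in\BI(G^\circ)$. Suppose that $Q$ is the midpoint of two elements of $\BI(G^\circ)$. Then the guards stay in both. Their pins are gains, so they are non-positive, and they average to zero. By Lemma~\ref{lem:rigid} both elements equal $Q$. Thus $Q$ is extreme. It is also nonlocal, and Theorem~\ref{thm:pure} gives
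\begin{equation}\label{eq:notpure}
 Q\notin\PURE(G^\circ).
\end{equation}

Now take any $\kappa$-equilibrium of $G$ in which some sentinel stays with probability at least $\theta$. In the rest of the proof $M_c$, $\Pi_\ell$, $w_g$, $f_\ell$ and $\sigma_i$ refer to this solution, as (E2) allows. Let $\psi$ purify its state, and let $\avg\cdot$ denote expectation in $\psi$. Let $q_g$ be the effect with which the guard $g$ quits, and $S_i$ the effect with which the sentinel of player $i$ stays. We write $\approx$ for equality up to $O(\sqrt\kappa)$, in norm for vectors.

\emph{The sentinels.} By always quitting, the sentinel of player $i$ would gain $\avg{S_i\otimes(\sum_gq_g-\kappa\one)}$, where $g$ runs over the guards of the opponent. Therefore
\begin{equation}\label{eq:sent}
 \avg{S_i\otimes q_g}\le2\kappa\qquad\text{for every guard $g$ of player $-i$.}
\end{equation}
Taking for $g$ the other sentinel, we obtain
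\[
 S_1\psi-S_2\psi=S_1(\one-S_2)\psi-(\one-S_1)S_2\psi\approx0 .
\]
Let $\psi'$ be one of $S_1\psi$ and $S_2\psi$, chosen so that $\|\psi'\|\ge\theta$.

\emph{The other guards.} Let $g$ be a guard of player $i$ other than the sentinel. Split $X=\sigma_i(w_g)$ into its positive and negative parts, $X=X_+-X_-$. The guard's best deviation gains $\Tr(\one-q_g)X_++\Tr q_gX_-$, which is at most $\kappa$. By \eqref{eq:cs}, $\|X_+-q_gX\|_1\approx0$. Moreover, $q_gS_i^2\psi\approx q_gS_{-i}^2\psi\approx0$ by \eqref{eq:sent}. Hence every effect $O$ of player $i$ satisfies
\begin{equation}\label{eq:guard}
 \bra{\psi'}O\otimes w_g\ket{\psi'}\approx\Tr S_iOS_iX\le\Tr S_i^2X_+\approx\re\bra\psi S_i^2q_g\otimes w_g\ket\psi\approx0 .
\end{equation}

\emph{The reference types.} Let $\ell\in\Lambda_i$ be pinned. By playing $\bot$ instead of $\ell$, the reference type would gain
\[
 \kappa^{-1}\avg{\Pi_\ell\otimes(\one-S_{-i})}-\avg{\Pi_\ell\otimes(f_\ell+\kappa\one)},
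\]
which is at most $\kappa$. So $\avg{\Pi_\ell\otimes f_\ell}\ge-2\kappa$ and $\avg{\Pi_\ell\otimes(\one-S_{-i})}=O(\kappa)$. The second bound gives $\Pi_\ell^{1/2}\psi'\approx\Pi_\ell^{1/2}S_{-i}\psi\approx\Pi_\ell^{1/2}\psi$, and therefore
\begin{equation}\label{eq:ref}
 \bra{\psi'}\Pi_\ell\otimes f_\ell\ket{\psi'}\ge-O(\sqrt\kappa).
\end{equation}

Consider the pins of the functional $\bra{\psi'}\cdot\ket{\psi'}$. By \eqref{eq:guard}, each is at most $O(\sqrt\kappa)$. Each is also at least $-O(\sqrt\kappa)$. For $w\in W_0$ this follows from \eqref{eq:guard} for the guard of $-w-\kappa\one$. For $w\in W_\ell$ it follows from \eqref{eq:ref}, which bounds the sum of these pins from below.

Normalize $\psi'$, trace out the purifying system, keep the core measurements, and let all guards stay. By \eqref{eq:guard}, this is an $O(\sqrt\kappa/\theta^2)$-equilibrium of $G^\circ$. By Lemma~\ref{lem:rigid}, its outcome is within $O(\sqrt\kappa/\theta^2)$ of $Q$. Its state arises from the original one by a local filter, so it is pure if that was pure, and separable if that was separable. If the pure case occurred for arbitrarily small $\kappa$, it would contradict \eqref{eq:notpure}. If the separable case did, $Q$ would be a limit of local correlations and hence local, which it is not.
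\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\theta=1/(2R)$, and fix $\kappa$ and $K$ for which Lemmas~\ref{lem:persist}, \ref{lem:opt} and~\ref{lem:sound} hold. The first two lemmas give (a) and (b) for every $\beta$. The types, actions and measurements do not depend on the parameters.

For a non-signalling correlation, the welfare in $G$ is $\beta(p_1+p_2)$ plus a term in $(0,C_2]$. Here $p_i$ is the probability that the sentinel of player $i$ stays, and $C_2$ does not depend on $\beta$. Choose $\beta>RC_2$. Then $\SW(Q)>2\beta$. By Lemma~\ref{lem:sound}, every $\kappa$-equilibrium of $G$ with a pure or separable state has welfare at most $C_2+\beta/R<2\beta/R$.

For $\wt G$ close to $G$, every quantum correlated equilibrium of $\wt G$ is a $\kappa$-equilibrium of $G$, the two welfare functions are uniformly close, and $\wt Q$ is close to $Q$. This proves (c). Remark~\ref{rem:pad} converts $G$ into a game with common action sets and positive payoffs.
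\end{proof}

\paragraph{An example.}
Let $Q_{\rm q}$ be the optimal quantum strategy for the {\tt CHSH} game, and let $\eta=\frac14$. Then $Q_*$ has {\tt CHSH} value $\frac34\cdot2\sqrt2>2$. We can take $d=2$ and $\nu=9$. The players then have $127$ and $428$ types, and the advice has local dimensions $15$ and $42$, whatever the value of $R$.

\begin{remark}
In the games of Theorem~\ref{thm:main}, every communication equilibrium that is not belief-invariant is strictly suboptimal. This property is asserted for a smaller game, with a parameter $0<\eps<1$, in Section~4.2 of the arXiv version of \cite{AFRSW}, but the theorem stated there fails. In the notation of that section, take $p=q=1/(2-\eps)$ and $p_{01}=p_{10}=\frac12$. Obedience holds since $(1-\eps)p\le\frac12$. Type $0$ reports truthfully since $p\ge\frac12$, and type $1$ since $p+(1-\eps)q\le1$. This communication equilibrium is signalling, and its welfare is $2-\eps+\eps(p-\frac12)>2-\eps$.
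\end{remark}

\section{Conclusions and open problems}\label{sec:concl}

On an open set of two-player games, quantum advice replaces the best informed mediator at no loss while classical advice fails. Such a set contains no full coordination game, by Fact~\ref{fact:coord}, and in almost all of its games the optimal advice must be mixed, by Corollary~\ref{cor:pure}. Several questions remain.

\begin{enumerate}
\item \textit{Small games.} What are the least numbers of types and actions for which such an open set exists? Is it ruled out for two types and two actions per player?
\item \textit{The size of the neighbourhood.} Our argument gives no useful radius. How large a perturbation can exact optimality withstand, for payoffs in $[0,1]$ and a given classical gap?
\item \textit{More players.} Theorem~\ref{thm:pure} does not extend to three players, since an inactive third player can hold a purification. Is there a version of it for equilibria that also resist deviations by coalitions?
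\item \textit{The boundary of the quantum set.} Theorem~\ref{thm:main} needs $\eta>0$. Which correlations on the boundary of the quantum set can appear in an optimum that remains quantum in all nearby games?
\end{enumerate}

\end{document}
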